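\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\attack}{\textsf{SERA}\xspace}
\newcommand{\er}{Erd\H{o}s--R\'enyi\xspace}
\newcommand{\fpr}{\mathsf{FPR}}
\newcommand{\fnr}{\mathsf{FNR}}
\newcommand{\auc}{\mathsf{AUROC}}
\newcommand{\simi}{\mathsf{sim}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{On sharp thresholds for edge reconstruction\\ from graph representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
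\maketitle

\begin{abstract}
The node representations produced by a graph neural network can reveal its input graph to an adversary who merely thresholds pairwise similarities. Wu et al.\ (NeurIPS 2024) proved that this attack, \attack, approximately reconstructs $n$-node graphs of logarithmic degree from an $L$-layer linear encoder once the feature dimension $d$ exceeds $(\log n)^{6L+3}$. We show that $d\gtrsim\log^5 n$ suffices at every depth when the graph is independent of the features, and that this order is optimal for each fixed $L\ge2$. Under arbitrary dependence we lower the exponent to $L+5$ and show that it cannot be lowered below $L$. For \er graphs of mean degree $\lambda$ we prove that \attack makes no error at all above the dimension $c_L\lambda\log n\coth^2(L/\sqrt\lambda)$ and necessarily errs below it. The constant $c_L$ is explicit and is sharp when $\lambda/\log n$ is large. This holds for all $L\ge2$ with $\lambda^L=n^{o(1)}$, whereas a single layer never allows exact recovery by \attack. Throughout this range, deeper encoders are more vulnerable.
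\end{abstract}

\section{Introduction}\label{sec:intro}

Graph neural networks (GNNs) compute the representation of a node by mixing the features found in its neighborhood. The representations therefore carry a trace of the edges, which becomes a privacy risk when they are served through an API or exchanged in federated learning. A very simple way to exploit this trace is to declare two nodes adjacent when their representations are similar. This similarity-based edge reconstruction attack (\attack) is highly effective in practice \cite{duddu,he}.

A theoretical explanation was given by Wu, Fang, Zhang, Pan, Liu and Wang \cite{wu}. Their main result concerns Gaussian features and graphs whose degrees are at most $\Delta=O(\log n)$. It states that \attack finds every edge, at a false positive rate of at most $\Delta^{2L}/n$, if the encoder is well conditioned and $d\gg\Delta^{6L+2}\log n$. Already for two layers this asks for $d\gg\log^{15}n$. The guarantee also allows far more false edges than there are true ones, and it worsens exponentially with depth. It is natural to ask which of these features belong to the attack and which belong to the analysis.

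We answer this question with the following findings.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Optimal dimension for sparse graphs.} If the graph is independent of the features, the guarantee of \cite{wu} holds as soon as $d\gtrsim\log^5n$, whatever the depth. If the graph may depend on the features, $d\gtrsim\Delta^{L+4}\log n$ is enough. The exponent $5$ in the first bound and the coefficient of $L$ in the second are optimal. We also reduce the false positive rate to $4\Delta^{L+2}/n$ and allow singular weight matrices.
\item \textbf{A sharp threshold for exact recovery.} On \er graphs of mean degree $\lambda$, adjacent nodes have similarity about $\frac{2}{\sqrt\lambda}\tanh\frac{L}{\sqrt\lambda}$. We deduce the dimension at which \attack starts to return exactly the input graph. For $\lambda=\Theta(\log n)$ it has order $\log^3n/L^2+\log^2n$.
\item \textbf{Behavior outside the exact regime.} Against one layer, \attack cannot recover these graphs exactly in any dimension. We also give an asymptotic formula for its AUROC, which increases with depth.
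\end{enumerate}

\section{Related works}

\subsection{Edge reconstruction attacks}
Similarity-based attacks were introduced and evaluated in \cite{duddu,he}. Recent work treats heterophilic graphs \cite{zhou}, privatized explanations \cite{sahoo} and spectral embeddings \cite{nguyen}. These papers concern other adversaries or other released objects. To our knowledge, \cite[Theorem 4.1]{wu} is the strongest existing guarantee for \attack against message-passing encoders with random features.

\subsection{Theory of graph recovery from similarities}
A linear GNN with Gaussian features applies a random projection to a power of the transition matrix. Tadi\'c, Becker and Neville \cite{tadic} showed that such projections preserve cosine similarity. Lemma~\ref{lem:jl}(a) is a version of that fact with a weight matrix, and the decomposition behind \eqref{eq:expansion} is close to their rotation argument. What is needed in addition is to know how the preserved cosines relate to the edges, and this is our main concern. Chung, Saberi and Austern \cite{chung} use random features to estimate edge probabilities in graphon models. Recovery of edges from empirical correlations has been studied for Ising models \cite{bento} and for dynamics on networks \cite{matta,dyn}; competition between edges and pairs at distance two also appears in \cite{dyn}. The effect of depth on classification accuracy is analyzed in \cite{xwu,baranwal}.

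\subsection{Tools from probability}
We use several classical ideas: the net argument for restricted isometries \cite{baraniuk}, the recursion for Green's functions on trees \cite{abou}, neighborhoods with at most one cycle \cite{blm}, and the tetrads of factor analysis \cite{drton}. The size $2\sqrt{\log n/d}$ of the largest sample correlation among independent vectors is due to Jiang \cite{jiang}. We prove the variants that we need.

\section{Preliminaries}

\textbf{Setup and notations.} Let $G=(V,E)$ be a simple graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. Write $N[v]$ for the set consisting of $v$ and its neighbors, and $D_v=|N[v]|$. The feature matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries. As in \cite{wu}, the victim model is the linear GNN
\begin{equation}
H^{(L)}=P^LXW,\qquad P=(D+I)^{-1}(A+I),
\end{equation}
whose rows we denote by $h_v$. The weight matrix $W\in\mathbb R^{d\times d}$ is fixed; weights independent of $(G,X)$ are covered by conditioning. We put
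\[
\Sigma=WW^\top,\qquad r(M)=\frac{\|M\|_F^2}{\|M\|_\op^2},\qquad \deff=\frac{(\tr\Sigma)^2}{\tr(\Sigma^2)} .
\]
Here $r(M)$ is the stable rank of a matrix $M$. If $W=I$, then $r(W)=r(\Sigma)=\deff=d$. In general $r(W)\ge d/\kappa(W)^2$, where $\kappa(W)$ is the condition number. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\medskip\noindent
\textbf{Threat model.} The adversary sees $H^{(L)}$ but neither $X$ nor $W$. It computes $\simi_{uv}=\simi(h_u,h_v)$ and outputs
\[
\widehat A_{uv}(\tau)=\mathbf 1(\simi_{uv}\ge\tau),\qquad u\ne v .
\]
The similarity is either the cosine \textsf{cos}, or the correlation \textsf{corr}, which is the cosine after centering each vector. Every result below holds for both. We exclude only those $W$ for which the similarity is undefined.

The false negative rate $\fnr(\tau)$ is the fraction of edges that are missed, and the false positive rate $\fpr(\tau)$ is the fraction of non-edges that are reported. The area under the resulting curve, $\auc$, is the fraction of (edge, non-edge) pairs in which the edge has the larger similarity, up to the treatment of ties. We say that \attack \emph{recovers $G$ exactly} if $\fnr(\tau)=\fpr(\tau)=0$ for some $\tau$.

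\section{\attack against sparse graphs at any depth}\label{sec:general}

Our first theorem assumes only a bound on the degrees.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ with the following property. Let $n\ge2$, $\Delta\ge2$, $L\ge1$, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $G$ is independent of $X$, and $r(W)\ge C\Delta^4\log n$.
\item $G$ depends on $X$ in an arbitrary way, and $r(W)\ge C\Delta^{L+4}\log n$.
\end{enumerate}
Set $\tau=1/(2\Delta^2)$. Then with probability at least $1-n^{-3}-\PP(\max_vD_v>\Delta)$,
\[
\fnr(\tau)=0,\qquad \fpr(\tau)\le\frac{\min\{\Delta^{2L},\,4\Delta^{L+2}\}}{n},\qquad \auc\ge1-\fpr(\tau).
\]
\end{theorem}

In \cite[Theorem 4.1]{wu}, edges are drawn independently with probabilities $p_{uv}$, which may depend on $X_u,X_v$ and satisfy $\sum_up_{uv}<C_1\log n$. A Chernoff bound then gives $\PP(\max_vD_v>\Delta)\le n^{-2}$ for $\Delta=C_2\log n$. The other two hypotheses of that theorem are $d\gg\Delta^{6L+2}\log n$ and $\kappa(W)^2\le\frac18\Delta^{-3L}\sqrt{d/\log n}$. Together they imply $r(W)\gg\Delta^{6L+1}\log n$. Hence part (b) applies in every case covered there, under a weaker hypothesis for each $L\ge1$. Part (a) removes the depth from the hypothesis altogether.

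The main step is a deterministic inequality (Lemma~\ref{lem:edge}): rows of $P^L$ that belong to adjacent nodes have cosine at least $\Delta^{-2}$, for every graph and every $L$. The next result shows that neither part of the theorem can be improved much.

\begin{proposition}\label{prop:opt}
Fix $L$, and let $W=I$ and $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $L\ge2$, there are a constant $c=c(L)>0$ and deterministic graphs with $\max_vD_v\le\lceil\log n\rceil$ such that, for $d\le c\log^5n$, w.h.p.\ every $\tau$ with $\fnr(\tau)=0$ has $\fpr(\tau)\ge\frac12-o(1)$.
\item There are edge probabilities $p_{uv}(X_u,X_v)$ with $\sum_up_{uv}<7\log n$ such that, for $d=o(\log^Ln)$, w.h.p.\ every $\tau$ with $\fnr(\tau)=0$ has $\fpr(\tau)\ge\frac1{16}-o(1)$.
\end{enumerate}
\end{proposition}

Thus a dimension exponential in $L$ can be necessary, but only when the edges depend on the features.

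\section{\attack against \er graphs: exact recovery}\label{sec:exact}

A vanishing false positive rate does not mean that the reported graph is close to the true one, because almost all pairs are non-edges. We now ask when no error is made. In this section and the next, $G\sim\mathcal G(n,\lambda/n)$ is independent of $X$, and $\lambda$ and $L$ may vary with $n$ subject to
\begin{equation}\label{eq:regime}
\lambda\ge(1+\delta)\log n\ \text{ for a fixed }\delta>0,\qquad \lambda^L=n^{o(1)} .
\end{equation}
The first condition places $G$ above the connectivity threshold. For $\lambda=\Theta(\log n)$, the second allows every $L=o(\log n/\log\log n)$. For $L\ge2$ define
\begin{equation}\label{eq:dstar}
d_*=c_L\,\lambda\log n\,\coth^2\!\Big(\frac L{\sqrt\lambda}\Big),\qquad
c_L=\max\Big\{\frac{3+2\sqrt2}{2},\ \frac{8(L+2)^2}{(2L+1)^2},\ \frac{(L+2)^2}{2(L-1)^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
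Assume \eqref{eq:regime}, $L\ge2$ and $r(\Sigma)/\log n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ such that the following holds when $\lambda\ge K\log n$. If $\deff\ge(1+\varepsilon)d_*$, then w.h.p.\ \attack recovers $G$ exactly. If $\deff\le(1-\varepsilon)d_*$, then w.h.p.\ it does not.
\item There are $L_0$ and $c,C>0$, depending only on $\delta$, such that the following holds when $L\ge L_0$. If $\deff\ge Cd_*$, then w.h.p.\ \attack recovers $G$ exactly. If $\deff\le cd_*$, then w.h.p.\ it does not.
\end{enumerate}
\end{theorem}

For $W=I$, the condition on $\Sigma$ says only that $d\gg\log n$, and $\deff=d$. The proof shows that the similarity of a pair consists of three parts. An edge contributes $\mu$ and each common neighbor contributes $\nu$, where
\begin{equation}\label{eq:munu}
\mu=\frac2{\sqrt\lambda}\tanh\frac L{\sqrt\lambda},\qquad \nu=\frac{3L}{(L+2)\lambda},
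\end{equation}
and there is Gaussian noise of variance $1/\deff$. The three terms of $c_L$ correspond to non-edges with zero, one and two common neighbors. For $L=2$ the last obstacles to recovery are the diagonals of $4$-cycles, and $d_*\sim2\lambda^2\log n$. For $3\le L\le6$ they are pairs with one common neighbor. For $L\ge7$ they are unrelated pairs.

\begin{remark}[Impact of depth]
The threshold $d_*$ decreases in $L$. It falls like $L^{-2}$ until $L\approx\sqrt\lambda$ and then levels off at order $\lambda\log n$. The deterioration with depth of the bound in \cite{wu} therefore does not describe the attack in the regime \eqref{eq:regime}. This is compatible with the experiments of \cite{wu}, in which deep encoders are harder to attack. There $n\le1000$ and $\lambda=\log n$, so $\lambda^L>n$ from $L=4$ on.
\end{remark}

\begin{remark}[The limiting similarity]
On the $k$-regular tree, any equivariant local function of i.i.d.\ labels has correlation at most $2\sqrt{k-1}/k$ across an edge \cite{bsv}. For $L\gg\sqrt\lambda$ we have $\mu\sim2/\sqrt\lambda$, so plain mean aggregation asymptotically reaches this extremal value with $k=\lambda$.
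\end{remark}

\section{\attack outside the exact regime}

The restriction $L\ge2$ in Theorem~\ref{thm:exact} cannot be removed.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:regime} with $L=1$. For every choice of $d$ and $W$, w.h.p.\ \attack does not recover $G$ exactly.
\end{theorem}

Failure of exact recovery offers little protection, however. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:auc}
Assume \eqref{eq:regime}, $L\ge1$ and $r(\Sigma)/\log n\to\infty$. Then w.h.p.
\[
\auc=\Phi\Big(\sqrt{\tfrac{2\deff}{\lambda}}\,\tanh\tfrac L{\sqrt\lambda}\Big)+O\Big(\sqrt{\tfrac{\log n}{\lambda}}\Big)+o(1).
\]
\end{theorem}

When $\lambda\gg\log n$, the AUROC thus moves from $1/2$ to $1$ at dimensions of order $\lambda\coth^2(L/\sqrt\lambda)$. This is a factor $\log n$ below the threshold for exact recovery.

\section{Discussion and conclusion}

We have determined how large the representations of a linear GNN must be for \attack to reconstruct a sparse graph. In the worst case over graphs of logarithmic degree that are independent of the features, the answer is $\log^5n$. On \er graphs of logarithmic degree a much smaller dimension gives the entire graph without error, and each further layer lowers it. Adding layers is therefore no defense while the receptive field has size $n^{o(1)}$. The paper is theoretical and reports no experiments. The proofs are in Appendix~\ref{app:proofs}, and the limitations are discussed in Appendix~\ref{app:limits}.

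\appendix
\section{Proofs of Theorems}\label{app:proofs}

Let $a_u$ be the $u$-th row of $P^L$. It is a probability vector supported on the ball $B_L(u)$ of radius $L$ around $u$. Put
\[
\hat a_u=a_u/\|a_u\|,\qquad \rho_{uv}=\langle\hat a_u,\hat a_v\rangle\ge0,\qquad y_u=X^\top\hat a_u .
\]
Then $h_u$ is a positive multiple of $W^\top y_u$. If $G$ is independent of $X$, then given $G$ the $y_u$ are jointly Gaussian with $\mathbb E\,y_uy_v^\top=\rho_{uv}I_d$. In particular, families of nodes at distance greater than $2L$ from one another have independent representations.

It suffices to treat \textsf{cos}. Indeed, \textsf{corr} with weight $W$ equals \textsf{cos} with weight $W\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/d$. This change subtracts from $\Sigma$ a positive semidefinite matrix of rank at most one. By interlacing, $\|\Sigma\|_\op$ does not increase, and $\tr(\Sigma^j)$ decreases by at most $\|\Sigma\|_\op^j$ for $j=1,2$. So $r(W)$ and $r(\Sigma)$ drop by at most $1$, and $\deff$ changes by a factor $1+o(1)$ when $r(\Sigma)\to\infty$, as $r(W)\ge r(\Sigma)$.

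\subsection{Proof of theorem \ref{thm:general}}

\begin{lemma}\label{lem:edge}
If $\max_vD_v\le\Delta$, then $\rho_{uv}\ge\Delta^{-2}$ for every edge $uv$, and $\sum_{u,v\in V}\rho_{uv}\le n\Delta^L$.
\end{lemma}

\begin{proof}
Let $uv$ be an edge and let $b$ be the $u$-th row of $P^{L-1}$. From $P^L=P^{L-1}P$ we get $a_u(j)=\sum_{i\in N[j]}b_i/D_i\ge b_j/D_j$. From $P^L=PP^{L-1}$ we get $a_v(j)\ge b_j/D_v$. Hence
\[
\langle a_u,a_v\rangle\ge\frac1\Delta\sum_j\frac{b_j^2}{D_j}.
\]
On the other hand, by Cauchy--Schwarz,
\[
\|a_u\|^2\le\sum_jD_j\sum_{i\in N[j]}\frac{b_i^2}{D_i^2}\le\Delta\sum_i\frac{b_i^2}{D_i}.
\]
So $\langle a_u,a_v\rangle\ge\Delta^{-2}\|a_u\|^2$. The same holds with $u$ and $v$ exchanged, and the geometric mean of the two bounds is the first claim.

For each $j$, at most $|B_L(j)|\le\Delta^L$ nodes $u$ have $\hat a_u(j)\ne0$. Therefore
\[
\sum_{u,v}\rho_{uv}=\sum_j\Big(\sum_u\hat a_u(j)\Big)^2\le\Delta^L\sum_j\sum_u\hat a_u(j)^2=n\Delta^L.\qedhere
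\]
\end{proof}

\begin{lemma}\label{lem:jl}
Let $0<\epsilon\le\frac12$, and let $M$ be a fixed $d\times d$ matrix with $\|M\|_F=1$. Consider the statement
\begin{equation}\label{eq:jl}
\big|\|M^\top y_u\|^2-1\big|\le\epsilon,\qquad \big|\cos(M^\top y_u,M^\top y_v)-\rho_{uv}\big|\le4\epsilon\qquad\text{for all }u,v .
\end{equation}
There is a universal $C$ such that:
\begin{enumerate}[label=(\alph*)]
\item If $G$ is independent of $X$ and $r(M)\ge C\epsilon^{-2}\log n$, then \eqref{eq:jl} fails with probability at most $n^{-3}$.
\item If $r(M)\ge C\epsilon^{-2}\Delta^L\log n$, then the probability that $\max_vD_v\le\Delta$ and \eqref{eq:jl} fails is at most $n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r(M)$ and $Q(b)=\|M^\top X^\top b\|^2-\|b\|^2$. For a fixed unit vector $b$, $Q(b)$ has the law of $\sum_i\gamma_i(Z_i^2-1)$, where the $Z_i$ are independent standard normals and the $\gamma_i$ are the eigenvalues of $MM^\top$. By \cite[Lemma 1]{lm}, this sum exceeds $2\|\gamma\|_2\sqrt t+2\|\gamma\|_\infty t$ in absolute value with probability at most $2e^{-t}$. Since $\|\gamma\|_2^2\le\|\gamma\|_\infty=1/r$, the choice $t=r\epsilon^2/16$ gives
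\[
\PP(|Q(b)|>\epsilon)\le2e^{-r\epsilon^2/16}.
\]
We claim that, outside an event of probability $n^{-3}$, $|Q(b)|\le\epsilon\|b\|^2$ for all $b=\hat a_u\pm\hat a_v$. In case (a), condition on $G$ and take a union bound over these $2n^2$ vectors. In case (b) they have at most $k=\min\{n,\lfloor2\Delta^L\rfloor\}$ nonzero entries. The unit sphere of $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$, and the maximum of $|Q|$ on the sphere is at most twice its maximum on the net \cite[Sections 4.2 and 4.4]{vershynin}. So the bound holds for all $k$-sparse vectors at once, except with probability $2(9n)^ke^{-r\epsilon^2/64}\le n^{-3}$.

Taking $u=v$ gives the first part of \eqref{eq:jl}. Polarization gives $|\langle M^\top y_u,M^\top y_v\rangle-\rho_{uv}|\le\epsilon$. The cosine therefore differs from $\rho_{uv}$ by at most $2\epsilon/(1-\epsilon)\le4\epsilon$.
\end{proof}

\begin{proof}[Proof of the theorem]
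Apply Lemma~\ref{lem:jl} with $M=W/\|W\|_F$ and $\epsilon=1/(16\Delta^2)$. With the stated probability, $\max_vD_v\le\Delta$ and $|\simi_{uv}-\rho_{uv}|\le1/(4\Delta^2)$ for all pairs. By Lemma~\ref{lem:edge} every edge has similarity above $\tau$, so $\fnr(\tau)=0$.

Every reported pair has $\rho_{uv}\ge1/(4\Delta^2)$. Let $F$ be the number of ordered pairs with this property. Lemma~\ref{lem:edge} gives $F\le4n\Delta^{L+2}$. Also $F\le n\Delta^{2L}$, because $\rho_{uv}=0$ beyond distance $2L$. The $F_0=\sum_vD_v$ ordered pairs that are equal or adjacent are counted in $F$. Hence $\fpr(\tau)\le(F-F_0)/(n^2-F_0)\le F/n^2$. Finally, every edge ranks strictly above every unreported non-edge, which gives the bound on $\auc$.
\end{proof}

\subsection{Supporting lemmas for \er graphs}

In this subsection and the next three we assume \eqref{eq:regime}. The constants $c,C$ and those implied by $O(\cdot)$ depend only on $\delta$, and $o(1)$ terms are uniform over nodes. Put
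\[
m=2L,\qquad \alpha=\lambda^{-1/2},\qquad \eta=\sqrt{(\log n)/\lambda}\le1 .
\]
We will use repeatedly that $m=o(\lambda)$, that $(C\lambda)^{O(L)}=n^{o(1)}$, and that $\mu\asymp\min\{L,\sqrt\lambda\}/\lambda$. Consider the symmetric matrix
\[
T=\sqrt\lambda\,(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.
\]
Its nonzero entries are $\alpha_x=\sqrt\lambda/D_x$ on the diagonal and $t_{xy}=\sqrt{\lambda/(D_xD_y)}$ for adjacent nodes $x\sim y$. We measure the irregularity of $G$ at $x$ by
\[
\xi_x=|\alpha_x-\alpha|+\Big|1-\sum_{y\sim x}t_{xy}^2\Big|+\max_{y\sim x}t_{xy}^2 .
\]
Since $L$ may be unbounded, we cannot afford a worst-case error in each layer. The second bound in (G3) below says that $\xi$ is much smaller after averaging over a neighborhood. This keeps the errors from accumulating.

\begin{lemma}\label{lem:typical}
W.h.p.\ the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item $c\lambda\le D_x\le C\lambda$ and $|D_x-\lambda|\le C\eta\lambda$ for all $x$.
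\item Every ball of radius $2L+4$ induces a subgraph with at most one cycle.
\item $\xi_x\le C\eta/\sqrt\lambda$ and $\sum_{y\sim x}t_{xy}^2\xi_y\le C/\lambda$ for all $x$.
\item There are at least $\lambda^4/16$ cycles of length $4$, and at most $\lambda^5$ cycles of length $3$ or $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\lambda/n$. The Chernoff bound gives $\PP(D_x\le c\lambda)\le\exp(-(1-c\log(e/c)-o(1))\lambda)$, which is $o(1/n)$ for small $c$. The rest of (G1) follows from Bernstein's inequality. Property (G4) is the usual first and second moment calculation \cite[Chapter 3]{jlr}; the expected numbers of triangles and $4$-cycles are asymptotic to $\lambda^3/6$ and $\lambda^4/8$.

Suppose a ball of radius $R=2L+4$ contains two cycles. Take two edges outside a breadth-first tree of the ball, together with the tree paths to their endpoints. They form a connected subgraph with $k\le4R+1$ nodes and $k+1$ edges. The expected number of such subgraphs is at most
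\[
\sum_{k\le4R+1}\binom nkk^{k-2}k^4p^{k+1}\le\frac\lambda n\sum_{k\le4R+1}k^2(e\lambda)^k=n^{-1+o(1)} .
\]
This proves (G2).

For (G3), let $f_x=D_x-\lambda$. We first show that w.h.p., for all $x$,
\begin{equation}\label{eq:three}
|(Af)_x|\le C\lambda\sqrt{\log n},\qquad \sum_{y\sim x}f_y^2\le C\lambda^2,\qquad \sum_{y\sim x}|(Af)_y|\le C\lambda^2 .
\end{equation}
Fix $x$ and $j\in\{1,2\}$, and reveal all pairs with an endpoint in $B_{j-1}(x)$. This determines the set $S_j$ of nodes at distance $j$ from $x$. We need only consider outcomes compatible with (G1) and (G2). For these, $|S_j|\le(C\lambda)^j$, and each $y\in S_j$ has at most two neighbors in $B_{j-1}(x)$. Thus
\[
f_y=Y_y+O(1)\quad(y\in S_j),\qquad Y_y=\sum_{z\notin B_{j-1}(x)\cup\{y\}}(A_{yz}-p).
\]
For a vector $b$ supported on $S_j$, the sum $\sum_yb_yY_y$ equals $\sum_{\{y,z\}}(b_y+b_z)(A_{yz}-p)$, taken over unrevealed pairs. Its variance is at most $2\lambda\|b\|^2$, so Bernstein's inequality gives
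\[
\PP\Big(\Big|\sum_yb_yY_y\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{4\lambda\|b\|^2+\frac43\|b\|_\infty t}\Big).
\]
We apply this three times, with a large constant $C'$.
\begin{itemize}
\item Take $j=1$, $b=\mathbf 1_{S_1}$ and $t=C'\lambda\sqrt{\log n}$. This gives the first bound in \eqref{eq:three}.
\item Take $j=1$ and $t=C'\lambda$, and let $b$ range over a $\frac12$-net of the unit sphere of $\mathbb R^{S_1}$ of size at most $5^{|S_1|}$. This gives $\sum_{y\in S_1}Y_y^2\le4t^2$, and so the second bound.
\item Take $j=2$ and $t=C'\lambda^2$. For each $\iota\in\{\pm1\}^{S_1}$ let $b_z=\sum_{y\in S_1,\,y\sim z}\iota_y$ on $S_2$, so that $\|b\|_\infty\le2$ and $\|b\|^2\le C\lambda^2$. Under (G1) and (G2), each $y\in S_1$ has at most two neighbors in $B_1(x)$, and therefore $\sum_{y\in S_1}\iota_y(Af)_y=\sum_zb_zY_z+O(\lambda^2)$. Maximizing over $\iota$ gives the third bound.
\end{itemize}
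The last two applications involve $e^{O(\lambda)}$ vectors, each of which fails with probability at most $2e^{-cC'\lambda}$. For large $C'$ the total failure probability is $O(n^{-2})$, and a union bound over $x$ proves \eqref{eq:three}.

Now insert $\lambda/D_y=1-f_y/\lambda+f_y^2/(\lambda D_y)$ into $\sum_{y\sim x}t_{xy}^2=D_x^{-1}\sum_{y\sim x}\lambda/D_y$. With (G1) and the second bound in \eqref{eq:three} we obtain
\[
\xi_x\le C\Big(\frac1\lambda+\frac{|f_x|}{\lambda^{3/2}}+\frac{|(Af)_x|}{\lambda^2}\Big).
\]
The first half of (G3) follows from (G1) and \eqref{eq:three}. For the second, use $t_{xy}^2\le C/\lambda$, the third bound in \eqref{eq:three}, and $\sum_{y\sim x}|f_y|\le C\lambda^{3/2}$, which holds by Cauchy--Schwarz.
\end{proof}

From now on $G$ is a fixed graph satisfying (G1)--(G4). Let $\sigma(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$ be the semicircle law, and let $U_k$ be the Chebyshev polynomials of the second kind. Define
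\[
I_k=\int_{-2}^2(x+\alpha)^m\,U_k(x/2)\,\sigma(dx).
\]
Since $m$ is even and $|U_k|\le k+1$ on $[-1,1]$,
\begin{equation}\label{eq:I0}
|I_k|\le(k+1)I_0,\qquad c\,m^{-3/2}(2+\alpha)^m\le I_0\le 3^m .
\end{equation}
The lower bound comes from the interval $[2-1/m,2]$. For a non-backtracking walk $\gamma=(x_0,\dots,x_k)$ in $G$, write $|\gamma|=k$ and $t(\gamma)=\prod_{i<k}t_{x_ix_{i+1}}$.

\begin{lemma}\label{lem:walk}
Let $\beta=\eta\sqrt{L/\lambda}+L/\lambda=o(1)$. For all $u,v$,
\[
\frac{(T^m)_{uv}}{I_0}=\sum_\gamma t(\gamma)\Big(\frac{I_{|\gamma|}}{I_0}+O\big((|\gamma|+1)\beta\big)\Big),
\]
where $\gamma$ ranges over the non-backtracking walks from $u$ to $v$ of length at most $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: passing to a tree.} The entry $(T^m)_{uv}$ is the total weight of the walks of length $m$ from $u$ to $v$, where staying at $x$ has weight $\alpha_x$ and a step $xy$ has weight $t_{xy}$. These walks lift uniquely to the universal covering tree of $G$. The possible endpoints of the lifts correspond to the non-backtracking walks from $u$ to $v$.

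Let $y$ be a neighbor of $x$, or the symbol $\varnothing$. Let $g_{x\setminus y}(z)$ be the formal series whose coefficient of $z^{-\ell-1}$ is the total weight of the closed walks of length $\ell$ in the tree that start at a copy of $x$ and avoid the adjacent copy of $y$. Splitting a closed walk into stays and excursions gives
\begin{equation}\label{eq:rec}
g_{x\setminus y}=\Big(z-\alpha_x-\sum_{x'\sim x,\ x'\ne y}t_{xx'}^2\,g_{x'\setminus x}\Big)^{-1}.
\end{equation}
Splitting a lifted walk at its first visits to the successive nodes of $\gamma=(x_0,\dots,x_k)$ gives
\begin{equation}\label{eq:prod}
(T^m)_{uv}=\sum_\gamma t(\gamma)\,[z^{-m-1}]\prod_{i=0}^{k}g_{x_i\setminus x_{i+1}},\qquad x_{k+1}=\varnothing .
\end{equation}

\emph{Step 2: comparison with the regular case.} Substitute $z=\alpha+w+1/w$ with $|w|<1$, so that $w=z^{-1}+O(z^{-2})$ at infinity. Set $g^{(0)}_{x\setminus y}=w$, and obtain $g^{(j+1)}$ by inserting $g^{(j)}$ into the right side of \eqref{eq:rec}. By induction $g^{(j)}-g=O(z^{-2j-2})$ as formal series. We may therefore replace $g$ by $g^{(m)}$ in \eqref{eq:prod}.

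Put $\theta=1/(2\sqrt m)$, $\xi_*=\max_x\xi_x$, $\bar\xi=\max_x\sum_{y\sim x}t_{xy}^2\xi_y$ and $\psi=2\bar\xi/\theta$. By (G3),
\[
\zeta:=\xi_*+\psi\le C\beta/\sqrt m\le\theta/2
\]
for large $n$. We claim that $g^{(j)}_{x\setminus y}$ is analytic on the disc $|w|\le1-\theta$, and that on this disc
\begin{equation}\label{eq:ind}
|g^{(j)}_{x\setminus y}-w|\le(1-\theta)(\xi_x+\psi).
\end{equation}
This is clear for $j=0$. Assume it for $j$. Then $g^{(j+1)}_{x\setminus y}=w/(1+w\mathcal E)$, where
\[
\mathcal E=(\alpha-\alpha_x)+w\Big(1-\sum_{x'}t_{xx'}^2\Big)-\sum_{x'}t_{xx'}^2\big(g^{(j)}_{x'\setminus x}-w\big)
\]
and the sums run over $x'\sim x$ with $x'\ne y$. As $\sum_{x'}t_{xx'}^2\le1+\xi_*\le1+\theta/2$, we have
\[
|\mathcal E|\le\xi_x+(1-\theta)\big(\bar\xi+(1+\theta/2)\psi\big)\le\xi_x+\bar\xi+(1-\theta/2)\psi=\xi_x+\psi .
\]
In particular $|1+w\mathcal E|\ge1-\theta$, so $g^{(j+1)}_{x\setminus y}$ is analytic. Moreover $|g^{(j+1)}_{x\setminus y}-w|=|w|^2|\mathcal E|/|1+w\mathcal E|\le(1-\theta)|\mathcal E|$. This proves \eqref{eq:ind}. It follows that $|g^{(m)}|\le1$, and by telescoping
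\begin{equation}\label{eq:tele}
\Big|\prod_{i=0}^kg^{(m)}_{x_i\setminus x_{i+1}}-w^{k+1}\Big|\le(k+1)\zeta .
\end{equation}

\emph{Step 3: extracting the coefficient.} Let $\Gamma$ be the image of the circle $|w|=1-\theta$ in the $z$-plane, oriented counterclockwise. Both functions in \eqref{eq:tele} are analytic on and outside this ellipse, including at infinity. For either of them, $[z^{-m-1}]F=\frac1{2\pi i}\oint_\Gamma z^mF\,dz$.

The generating function $(w+1/w-x)^{-1}=\sum_kU_k(x/2)w^{k+1}$ and the orthonormality of the $U_k(x/2)$ in $L^2(\sigma)$ give $w^{k+1}=\int U_k(x/2)(z-\alpha-x)^{-1}\sigma(dx)$. Hence $[z^{-m-1}]w^{k+1}=I_k$.

It remains to bound the error. Write $w=(1-\theta)e^{i\phi}$ and $b=(1-\theta)+(1-\theta)^{-1}\le2+1/m$. Then $|w+1/w|^2=b^2-4\sin^2\phi$, so $|w+1/w|\le2+1/m-\frac45\sin^2\phi$. Consequently
\[
|z|^m\le e\,(2+\alpha)^me^{-m\sin^2\phi/4},\qquad |dz|=|w-1/w|\,d\phi\le C(\theta+|\sin\phi|)\,d\phi .
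\]
Integrating over $\phi$ and using \eqref{eq:I0}, we get $\oint_\Gamma|z|^m|dz|\le C(2+\alpha)^m/m\le C\sqrt m\,I_0$. By \eqref{eq:tele}, the coefficient in \eqref{eq:prod} differs from $I_k$ by at most $C(k+1)\zeta\sqrt m\,I_0\le C(k+1)\beta I_0$.
\end{proof}

\begin{lemma}\label{lem:semi}
We have $I_1/I_0=(2+o(1))\tanh(L\alpha)$ and $I_2/I_0=3L/(L+2)+o(1)$.
\end{lemma}

\begin{proof}
Recall that $U_1(x/2)=x$, that $U_2(x/2)=x^2-1$, and that $\alpha\to0$. By passing to subsequences we may assume that $L$ is constant or that $L\to\infty$.

Suppose $L$ is constant. The odd moments of $\sigma$ vanish, and its moment of order $2L$ is the Catalan number $\mathrm{Cat}_L$. So $I_0\to\mathrm{Cat}_L$, $I_1\sim2L\alpha\,\mathrm{Cat}_L$, and $I_2/I_0\to\mathrm{Cat}_{L+1}/\mathrm{Cat}_L-1=3L/(L+2)$.

Suppose $L\to\infty$. Let $\pi$ be the probability measure on $[0,2]$ proportional to $((x+\alpha)^m+(x-\alpha)^m)\sigma(dx)$. By \eqref{eq:I0}, $\pi([0,2-\epsilon])\le Cm^{3/2}(1-\epsilon/3)^m\to0$ for each fixed $\epsilon\in(0,1)$. Hence $I_2/I_0=\int(x^2-1)\,d\pi\to3$. Next,
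\[
\frac{I_1}{I_0}=\int xq(x)\,d\pi,\qquad q(x)=\frac{(x+\alpha)^m-(x-\alpha)^m}{(x+\alpha)^m+(x-\alpha)^m}.
\]
On $[2-\epsilon,2]$ we have $q(x)=\tanh(m\artanh(\alpha/x))$, so $xq(x)=(2+O(\epsilon)+o(1))\tanh(L\alpha)$. On all of $[0,2]$,
\[
0\le q(x)\le1-\Big(\frac{|x-\alpha|}{x+\alpha}\Big)^m\le\min\Big\{1,\frac{2m\alpha}{x+\alpha}\Big\},
\]
so $xq(x)\le C\tanh(L\alpha)$. Letting $n\to\infty$ and then $\epsilon\to0$ finishes the proof.
\end{proof}

Let $N_{uv}$ be the number of common neighbors of $u\ne v$. By (G2), $N_{uv}\le2$.

\begin{lemma}\label{lem:pop}
With $\mu,\nu$ as in \eqref{eq:munu}, the following hold for all $u\ne v$.
\begin{enumerate}[label=(\roman*)]
\item $\rho_{uv}=A_{uv}\mu+N_{uv}\nu+(O(\eta)+o(1))\mu$.
\item If $A_{uv}=0$, then $\rho_{uv}\le C/\lambda$. If $A_{uv}=1$ and $L$ exceeds a constant depending on $\delta$, then $\rho_{uv}\ge c\mu$.
\item $\|a_u\|^2\le C(9/\lambda)^L$.
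\end{enumerate}
\end{lemma}

\begin{proof}
In a graph with at most one cycle, a non-backtracking walk is determined by its endpoints, its length and the direction in which it traverses the cycle. By (G2), Lemma~\ref{lem:walk} therefore involves at most two walks of each length. Since $t(\gamma)\le(C/\sqrt\lambda)^{|\gamma|}$, those of length at least $3$ contribute $O(\lambda^{-3/2})$ in total. Thus $(T^m)_{uu}=(1+o(1))I_0$.

Considering the cases $L\le\sqrt\lambda$ and $L>\sqrt\lambda$ separately shows that $\beta=(O(\eta/\sqrt L)+o(1))\tanh(L\alpha)$. Let $R_{uv}=(T^m)_{uv}/\sqrt{(T^m)_{uu}(T^m)_{vv}}$. Lemmas~\ref{lem:walk} and~\ref{lem:semi} give
\begin{equation}\label{eq:R}
R_{uv}=\frac{A_{uv}\lambda\mu}{\sqrt{D_uD_v}}\Big(1+O\Big(\frac\eta{\sqrt L}\Big)+o(1)\Big)+\sum_{x:\,u\sim x\sim v}\frac{(1+o(1))\lambda^2\nu}{D_x\sqrt{D_uD_v}}+O(\lambda^{-3/2}).
\end{equation}
The Gram matrix of the vectors $a_u$ is
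\[
P^L(P^L)^\top=\lambda^{-L}(D+I)^{-1/2}\,T^L(D+I)T^L\,(D+I)^{-1/2}.
\]
As $T$ is nonnegative, $T^L(D+I)T^L$ lies entrywise between $D_{\min}T^m$ and $D_{\max}T^m$, where $D_{\min}$ and $D_{\max}$ are the extreme values of $D_x$. With \eqref{eq:I0} this gives (iii). It also gives
\[
\frac{D_{\min}}{D_{\max}}R_{uv}\le\rho_{uv}\le\frac{D_{\max}}{D_{\min}}R_{uv}.
\]
By (G1), each of the ratios $\lambda/D_x$ and $D_x/D_y$ lies in $[c,C]$ and equals $1+O(\eta)$. Now (i) and (ii) follow from \eqref{eq:R}, since $\nu=O(\mu)$ and $\lambda^{-3/2}=o(\mu)$.
\end{proof}

\paragraph{A well-separated set.} By (G4), all but $n^{o(1)}$ nodes lie in no triangle. By (G1), balls of radius $2L+2$ have $n^{o(1)}$ nodes. A greedy choice therefore yields a set $\mathcal U$ of $n^{1-o(1)}$ nodes that lie in no triangle and are at pairwise distance greater than $2L+2$. The families $(y_v)_{v\in N[x]}$, for $x\in\mathcal U$, are independent.

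\subsection{Proof of theorem \ref{thm:exact}}

Normalize $W$ so that $\tr\Sigma=1$. Then $\|\Sigma\|_F^2=1/\deff$. Put $s=\sqrt{(\log n)/\deff}$.

\paragraph{Step 1: Gaussian approximation.} For $u\ne v$ write $y_v=\rho_{uv}y_u+\sqrt{1-\rho_{uv}^2}\,y'$, where $y'$ is a standard Gaussian vector independent of $y_u$. Then $Z_{uv}=\langle\Sigma y_u,y'\rangle/\|\Sigma y_u\|$ is exactly standard normal, and
\[
\langle W^\top y_u,W^\top y_v\rangle=\rho_{uv}\|W^\top y_u\|^2+\sqrt{1-\rho_{uv}^2}\,\|\Sigma y_u\|\,Z_{uv}.
\]
Since $r(W)\ge r(\Sigma)\gg\log n$, Lemma~\ref{lem:jl}(a) applies to both $W$ and $\Sigma/\|\Sigma\|_F$ with some $\epsilon=o(1)$. Also $\rho_{uv}\le C\mu=o(1)$. So w.h.p., uniformly over all ordered pairs,
\begin{equation}\label{eq:expansion}
\simi_{uv}=(1+o(1))\rho_{uv}+(1+o(1))\frac{Z_{uv}}{\sqrt{\deff}} .
\end{equation}

\paragraph{Step 2: extremes of the noise.} For fixed $a\ge0$, the maximum of $n^{a+o(1)}$ standard normal variables is w.h.p.\ at most $(\sqrt{2a}+o(1))\sqrt{\log n}$. It equals this value if they are independent. We consider four families of pairs.

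\emph{Edges.} There are $n^{1+o(1)}$ edges. Choosing one edge at each $x\in\mathcal U$ gives $n^{1-o(1)}$ edges with $N_{uv}=0$ and independent $Z_{uv}$. Over either set, $\min Z_{uv}=-(\sqrt2+o(1))\sqrt{\log n}$.

\emph{Non-edges with $N_{uv}\ge1$.} There are $n^{1+o(1)}$ of these. Choosing two neighbors of each $x\in\mathcal U$ gives $n^{1-o(1)}$ independent ones. So $\max Z_{uv}=(\sqrt2+o(1))\sqrt{\log n}$.

\emph{Non-edges with $N_{uv}=2$.} These are the diagonals of the $4$-cycles, which have no chords by (G2). By (G4) the family is nonempty and has size $n^{o(1)}$. So $\max|Z_{uv}|=o(\sqrt{\log n})$.

\emph{Non-edges with $N_{uv}=0$.} We claim that $\max Z_{uv}=(2+o(1))\sqrt{\log n}$. Only the lower bound needs proof. Split $\mathcal U$ into halves $\mathcal U_1,\mathcal U_2$, and condition on $(y_u)_{u\in\mathcal U_1}$. By Lemma~\ref{lem:jl}(a), we may assume that the vectors $\Sigma y_u$, $u\in\mathcal U_1$, have pairwise cosines $o(1)$. For each $v\in\mathcal U_2$, the variables $Z_{uv}=\langle\Sigma y_u,y_v\rangle/\|\Sigma y_u\|$ are then jointly Gaussian with correlations $o(1)$.

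Fix $b\in(\sqrt2,2)$ and let $t=b\sqrt{\log n}$. Then $\PP(Z_{uv}\ge t)=n^{-b^2/2+o(1)}$, and for $u\ne u'$,
\[
\PP(Z_{uv}\ge t,\ Z_{u'v}\ge t)\le\PP(Z_{uv}+Z_{u'v}\ge2t)\le n^{-b^2+o(1)}.
\]
Bonferroni's inequality and $b>\sqrt2$ give
\[
\PP\Big(\max_{u\in\mathcal U_1}Z_{uv}\ge t\Big)\ge n^{1-b^2/2-o(1)}-n^{2-b^2+o(1)}=n^{1-b^2/2-o(1)}.
\]
These events are conditionally independent over the $n^{1-o(1)}$ nodes $v\in\mathcal U_2$. Since $b<2$, w.h.p.\ one of them occurs. Letting $b\to2$ proves the claim.

\paragraph{Step 3: the margin.} Combining Step 2, \eqref{eq:expansion} and Lemma~\ref{lem:pop}(i), we find that w.h.p.
\[
\min_{uv\in E}\simi_{uv}=\mu-\sqrt2s+\mathcal R_1,\qquad
\max_{uv\notin E}\simi_{uv}=\max\{2s,\ \nu+\sqrt2s,\ 2\nu\}+\mathcal R_2,
\]
where $|\mathcal R_i|\le C\eta\mu+o(\mu+s)$. Exact recovery holds if and only if the first quantity exceeds the second.

We have $\nu/\mu=3/(2L+4)+o(1)$. This is immediate for constant $L$, and both sides tend to $0$ if $L\to\infty$. With $x=s/\mu$, the difference of the two extremes divided by $\mu$ is therefore
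\begin{equation}\label{eq:margin}
\varphi(x)+O(\eta)+o(1+x),
\end{equation}
where
\[
\varphi(x)=\min\Big\{1-(2+\sqrt2)x,\ \ \frac{2L+1}{2L+4}-2\sqrt2\,x,\ \ \frac{L-1}{L+2}-\sqrt2\,x\Big\}.
\]
The function $\varphi$ decreases with slope at most $-\sqrt2$. Its zero $x_L$ is the least of the zeros of the three linear functions, so
\[
x_L^{-2}=\max\Big\{6+4\sqrt2,\ \frac{32(L+2)^2}{(2L+1)^2},\ \frac{2(L+2)^2}{(L-1)^2}\Big\}=4c_L\in[11,32].
\]
By \eqref{eq:dstar} and \eqref{eq:munu}, $d_*=4c_L(\log n)/\mu^2$. Hence $x=x_L\sqrt{d_*/\deff}$.

For part (i), take $K\ge2$. Then we may use $\delta=1$, all constants are universal, and $\eta\le K^{-1/2}$. If $\deff\ge(1+\varepsilon)d_*$, then $x\le1$ and $\varphi(x)\ge c\varepsilon$. If $\deff\le(1-\varepsilon)d_*$, then $\varphi(x)\le-\sqrt2(x-x_L)\le-c\varepsilon(1+x)$. When $K$ is a large multiple of $\varepsilon^{-2}$, \eqref{eq:margin} has the sign of $\varphi(x)$ in both cases.

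For part (ii), if $\deff/d_*$ is at most a small constant, then $x$ is large and \eqref{eq:margin} is negative. For the other direction, note that $\lambda\mu\ge c\min\{L,\sqrt\lambda\}$. By Lemma~\ref{lem:pop}(ii), there are $L_0$ and $c_0>0$ such that, for $L\ge L_0$, edges have $\rho_{uv}\ge2c_0\mu$ and non-edges have $\rho_{uv}\le c_0\mu$. By \eqref{eq:expansion}, w.h.p.\ $|\simi_{uv}-\rho_{uv}|\le3s+o(\mu)$ for all pairs. This is less than $c_0\mu/2$ once $\deff/d_*$ exceeds a large constant. \qed

\subsection{Proof of theorem \ref{thm:one}}

Let $\chi=\cos(W^\top y,W^\top y')$ for independent standard Gaussian vectors $y,y'$. Its law is symmetric, so there is $q\ge0$ with $\PP(\chi\ge q)\ge\frac1{10}\ge\PP(\chi>q)$. Disjoint pairs of nodes in $\mathcal U$ are non-edges whose similarities are independent copies of $\chi$. Hence w.h.p.\ any threshold that recovers $G$ exactly satisfies $\tau>q$.

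Adding a nonnegative multiple of one vector to another cannot increase the angle between them. Since $0\le\rho_{uv}<1$, it follows that $\simi_{uv}$ stochastically dominates $\chi$. Thus $\PP(\simi_{uv}<-q)\le\frac1{10}$ for every pair.

Consider a $4$-cycle with nodes $1,2,3,4$ in cyclic order. Let $Y_i=\sum_{j\in N[i]}X_j$, so that $h_i=W^\top Y_i/D_i$. By (G2), $|N[i]\cap N[j]|=2$ for all distinct $i,j$ on the cycle, whether adjacent or not. Write $(a,b)=a^\top\Sigma b$ and define the tetrad
\[
\mathcal D(a,b)=(a,Y_3)(b,Y_2)-(a,Y_2)(b,Y_3).
\]
The vector $Y=Y_1-Y_4$ is uncorrelated with $Y_2$ and $Y_3$. Choose a scalar $\kappa$ so that $Y$ is also uncorrelated with $Y'=Y_4-\kappa Y$. Since $\mathcal D$ is bilinear and alternating, $\mathcal D(Y_1,Y_4)=\mathcal D(Y,Y')$. This is odd in $Y$, and $Y$ is independent of $(Y',Y_2,Y_3)$. Therefore $\mathcal D(Y_1,Y_4)\ge0$ with probability at least $\frac12$. Dividing by $\prod_i\|W^\top Y_i\|$, we see that with probability at least $\frac12-\frac2{10}$,
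\begin{equation}\label{eq:tetrad}
\simi_{13}\,\simi_{24}\ge\simi_{12}\,\simi_{34}\qquad\text{and}\qquad\simi_{13},\ \simi_{24}\ge-q .
\end{equation}
By (G2), distinct $4$-cycles are at distance greater than $2$, so their events \eqref{eq:tetrad} are independent. By (G4), w.h.p.\ one of them occurs. If some $\tau>q$ recovered $G$ exactly, both diagonals of that cycle would have similarity in $(-\tau,\tau)$. This would give $\simi_{13}\,\simi_{24}<\tau^2\le\simi_{12}\,\simi_{34}$, contradicting \eqref{eq:tetrad}. \qed

\subsection{Proof of theorem \ref{thm:auc}}

Put $b=\mu\sqrt{\deff}$. Consider pairs $(e,f)$ consisting of an edge and a non-edge. For all but an $o(1)$ fraction of them, $e$ lies in no triangle, and the endpoints of $f$ are at distance greater than $2L$ from each other and from $e$. For such a pair, $\rho_f=0$ and $\rho_e=(1+O(\eta)+o(1))\mu$, and $Z_e,Z_f$ are independent. By \eqref{eq:expansion},
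\[
\PP(\simi_e>\simi_f)=\Phi\big((1+O(\eta)+o(1))\,b/\sqrt2\big)+o(1)=\Phi(b/\sqrt2)+O(\eta)+o(1),
\]
and the same holds with $\ge$ in place of $>$. The second equality uses $\sup_{x\ge0}|\Phi((1+t)x)-\Phi(x)|\le C|t|$.

Each of these events depends only on the features within distance $L$ of four nodes. It is therefore independent of all but an $n^{-1+o(1)}$ fraction of the others. The average of their indicators has variance $o(1)$, and Chebyshev's inequality applies. Finally, $b/\sqrt2=\sqrt{2\deff/\lambda}\,\tanh(L/\sqrt\lambda)$. \qed

\subsection{Proof of proposition \ref{prop:opt}}

Let $k=\lceil\log n\rceil-2$. A \emph{gadget} consists of two copies of $K_{k,k}$ joined by one edge $uv$, called the bridge. Its nodes satisfy $k<D_x\le k+2$. For $L=1$ we have $\rho_{uv}=2/(k+2)$. We claim that
\begin{equation}\label{eq:gadget}
\rho_{uv}\le4\cdot9^L/k^2\qquad\text{for }L\ge2 .
\end{equation}
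Classify the steps of a walk of length $2L$ from $u$ to $v$ as stays, bridge crossings and inner steps. There are at most $9^L$ patterns. The walk must cross the bridge. It must also contain a stay, because the gadget is bipartite with $u$ and $v$ on opposite sides. So it has at most $2L-2$ inner steps. Each of these has $k$ choices, except the last, which must end at an endpoint of the bridge. There are thus at most $9^Lk^{2L-3}$ walks, and $\langle a_u,a_v\rangle\le k^{-2L}((A+I)^{2L})_{uv}\le9^Lk^{-3}$. Since $a_u$ and $a_v$ are probability vectors on $4k$ nodes, their squared norms are at least $1/(4k)$. This proves \eqref{eq:gadget}.

For a bridge, write $\rho=\rho_{uv}$ and $y_v=\rho y_u+\sqrt{1-\rho^2}\,y'$ as before. For \textsf{corr}, the same description holds in dimension $d-1$.

\paragraph{Part (a).} Take $\lfloor n/(4k)\rfloor$ disjoint gadgets and leave the remaining nodes isolated. By \eqref{eq:gadget}, we can choose $c$ so that $d\le c\log^5n$ implies $2\rho\sqrt d\le\sqrt{\log n}$. For large $n$ we also have $\rho\le\frac12$. With probability at least $\frac12$, $\|y_u\|^2\le2d$. Conditioning on $y_u$ gives
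\[
\PP(\simi_{uv}<0)\ge\tfrac12\Phi(-2\rho\sqrt d)\ge n^{-1/2-o(1)} .
\]
The $n^{1-o(1)}$ bridges are independent, so w.h.p.\ one of them has negative similarity. Then $\fnr(\tau)=0$ forces $\tau<0$. A pair of nodes in different components has nonnegative similarity with probability at least $\frac12$. Each such event is independent of all but an $o(1)$ fraction of the others. By Chebyshev's inequality, w.h.p.\ $\fpr(0)\ge\frac12-o(1)$, and $\fpr$ is nonincreasing in $\tau$.

\paragraph{Part (b).} Split $V$ into halves $V_1,V_2$, and fill $V_1$ with disjoint gadgets as above. Fix a unit vector $\omega\perp\mathbf 1$ in $\mathbb R^d$, and let $V_+=\{u\in V_2:\langle X_u,\omega\rangle>0\}$. Join each pair in $V_+$ independently with probability $12(\log n)/n$, and add no other edges. Each $p_{uv}$ is a function of $X_u$ and $X_v$, and $\sum_up_{uv}<7\log n$.

For each bridge, with probability at least $\frac14$ we have both $\langle y_u,y'\rangle\le0$ and $\|y_u\|\le\|y'\|$. In that case $\simi_{uv}\le\rho/(\sqrt{1-\rho^2}-\rho)=o(1)$. So w.h.p.\ $\fnr(\tau)=0$ forces $\tau\le\frac12$.

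Now condition on $V_+$, which w.h.p.\ has $(\frac14+o(1))n$ nodes. It carries an \er graph of mean degree $(3+o(1))\log n$. Its features are independent of this graph, and they are i.i.d.\ with mean $\sqrt{2/\pi}\,\omega$ and covariance at most $I_d$. Condition also on the graph. By Lemma~\ref{lem:pop}(iii), w.h.p.\ every $u\in V_+$ satisfies
\[
\mathbb E\big\|h_u-\sqrt{2/\pi}\,\omega\big\|^2\le d\,\|a_u\|^2\le C\,9^Ld/\log^Ln=o(1).
\]
By Markov's inequality, w.h.p.\ all but $o(n)$ of these $h_u$ lie within $o(1)$ of $\sqrt{2/\pi}\,\omega$. Any two such vectors have similarity $1-o(1)$ under both measures, because $\omega\perp\mathbf 1$. The corresponding pairs make up a fraction $\frac1{16}-o(1)$ of all non-edges. \qed

\section{Discussions and Limitations}\label{app:limits}

\subsection{Remaining gaps}
For feature-dependent edges, the optimal power of $\log n$ lies between $L$ and $L+5$, and we have not determined it. For \er graphs, the constant $c_L$ is identified only when $\lambda/\log n$ is large. Closer to the connectivity threshold we obtain the order of the threshold, and only for $L\ge L_0$. Theorem~\ref{thm:exact} does not cover depths at which $\lambda^L$ is a power of $n$, which is where we expect oversmoothing to begin to matter.

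\subsection{Other encoders and adversaries}
Like the analysis of \cite[Theorem 4.1]{wu}, ours treats linear encoders with Gaussian features. It does not cover weights that were trained on the same features and graph. Our negative results concern \attack only. They are not privacy guarantees against adversaries who use more than a common threshold on pairwise similarities.

\end{document}
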